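\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\tP}{\tilde P}
\newcommand{\tE}{\tilde E}
\newcommand{\cA}{\mathcal A}
\allowdisplaybreaks

\begin{document}

\title{Age of Information in Multicast Networks with Limited Fan-Out and Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends status updates to $N$ end nodes through relays, over links whose delays are i.i.d.\ shifted exponentials with a positive shift. Buyukates, Soysal and Ulukus analyzed this system on the tree in which every relay has $n$ children and one parent. We determine how far the age of information can be reduced if a node still has at most $n$ children but may have up to $d\geq2$ parents. For fixed $n$, $d$ and delay parameters, and for end nodes that do not relay, we show that the minimum average age over all networks and all causal store-and-forward policies is $\gamma\ln N+\frac{\beta}{\theta}\ln\ln N+O(1)$, with explicit $\gamma$ and $\theta$. The coefficient $\gamma$ is strictly smaller than that of any policy on the tree. It decreases in $d$ up to a critical fan-in $d_*<n$ and is constant afterwards, while $\beta$ equals $3/2$, $1$ or $1/2$ according as $d$ is below, equal to or above $d_*$. If end nodes may relay, the expansion is unchanged for $d<n$, and the $\ln\ln N$ term disappears for $d\geq n$. In every case the minimum is attained, up to an additive constant, by an explicit layered network that uses no acknowledgments.
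\end{abstract}

\section{Introduction}
Services such as traffic alerts and market data feeds must keep a large population of users up to date. Their performance is measured by the age of information \cite{Kaul}, the time since the generation of the newest update that a user holds. A transmitter can serve only a limited number of receivers, so a large population has to be reached through relays.

Reference \cite{Zhong} introduces the earliest $k$ stopping scheme for single-hop multicast with shifted exponential link delays. Buyukates, Soysal and Ulukus \cite{BSU} extend it to an $L$-hop tree with fan-out $n$ and $N=n^L$ end nodes. They bound the age by a quantity that depends on $L$ but not on $n$, and they optimize the stopping thresholds. Both the tree and the form of the policy are fixed in advance.

For general networks, most results concern memoryless links. Reference \cite{Bedewy} shows that always forwarding the freshest update, with preemption, is then optimal on any given network. References \cite{Yates,Nasser} evaluate the resulting age, and \cite{MM} identifies it with a first passage time. For new-better-than-used delays, which include shifted exponentials, \cite{Bedewy} gives a policy whose gap to the optimum is at most linear in the depth. That result requires every node to have one parent, and \cite[Remark 1]{Bedewy} explains the difficulty caused by several parents. For a single message on a sparse random graph, \cite{BHH} shows that the typical passage time is $\ln N$ divided by the Malthusian parameter, up to a tight error.

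In this paper, we keep the links and the fan-out of \cite{BSU} and optimize over the network and the policy together. We allow each node at most $d\geq2$ parents. For fixed $n$, $d$ and delay parameters with a positive shift, we show that the minimum age of $N$ end nodes that do not relay is
\begin{align}
\gamma\ln N+\frac{\beta}{\theta}\ln\ln N+O(1),\qquad
\beta=\begin{cases}3/2,& d<d_*,\\ 1,& d=d_*,\\ 1/2,& d>d_*,\end{cases} \label{main}
\end{align}
where $\gamma$, $\theta$ and $d_*$ are given in Section~\ref{model}. A second parent already improves on every policy for the tree by a constant factor, whereas parents beyond $\lceil d_*\rceil$ do not improve the leading term. We then let the end nodes relay, and show that this removes the second term exactly when $d\geq n$.

The coefficient $3/2$ is that of the extremal particle of a branching process \cite{Bramson,ABR,HuShi}, and other half-integer coefficients are known for branching random walks whose law varies in time \cite{FZ,Mallein}. From this literature we borrow the truncated second moment method of \cite{AS} and the logarithmic barrier of \cite{Roberts}. Our problem requires three further steps. The lower bound must hold for every directed graph with the given degrees. The construction must work although its paths merge and share links. Finally, successive updates compete for those links, and a preemption wastes the shift. We show that this competition costs only an additive constant in our networks.

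\section{System Model and Age Metric}\label{model}
A network is a finite directed graph with one source and $N$ designated end nodes. It may contain any number of other nodes. Every node has at most $n\geq2$ children and at most $d\geq2$ parents, and the source has no parents. As in \cite{BSU}, end nodes have no children. We lift this restriction in Section~\ref{relay}.

The source generates time-stamped updates at will. Any other node can send an update once it has received it completely. Links do not interfere with each other, and each link carries one update at a time. Every transmission takes an independent time $X$, equal to a shift $c>0$ plus an exponential of rate $\lambda>0$, which is not known in advance. A transmission may be terminated at any moment, in which case its progress is lost. A policy is any causal rule for generating, starting and terminating. It may be centralized and randomized, use unlimited buffers, and treat the children of a node differently. In particular, the schemes of \cite{BSU} are included.

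The age at node $v$ is $\Delta_v(t)=t-u_v(t)$, where $u_v(t)$ is the largest time-stamp received by time $t$, or $0$ if there is none. The average age is
\begin{align}
\Delta_v=\limsup_{t\to\infty}\frac1t\int_0^tE[\Delta_v(s)]\,ds .
\end{align}
We let $\Delta^*(N)$ be the infimum, over all networks and policies, of the mean of $\Delta_v$ over the $N$ end nodes.

To define the constants in (\ref{main}), let, for $s\geq0$,
\begin{align}
\phi(s)=E[e^{-sX}]=\frac{\lambda e^{-sc}}{\lambda+s},\qquad x(s)=c+\frac1{\lambda+s},\qquad I(s)=\ln\Big(1+\frac s\lambda\Big)-\frac{s}{\lambda+s}.
\end{align}
Then $I(s)=-sx(s)-\ln\phi(s)$, and $I$ increases strictly from $0$ to $\infty$. We define $\theta_*$, $d_*$ and $\theta$ by
\begin{align}
n\phi(\theta_*)=1,\qquad d_*=e^{I(\theta_*)}=ne^{-\theta_*x(\theta_*)}\in(1,n),\qquad I(\theta)=\ln\min\{d,d_*\}.
\end{align}
From here on, $\phi$, $x$ and $I$ without an argument are evaluated at $\theta$. With $\beta$ as in (\ref{main}), we set
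\begin{align}
\gamma=\frac{x}{\ln n-I},\qquad F(\Lambda)=\gamma\Lambda+\frac\beta\theta\ln(1+\Lambda)\quad(\Lambda\geq0).
\end{align}
These definitions give
\begin{align}
\phi e^{\theta x+I}=1,\qquad n\phi>1\ \text{ if } d<d_*,\qquad n\phi=\theta\gamma=1\ \text{ if } d\geq d_*. \label{ids}
\end{align}

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $(n,d,\lambda,c)$. A path is directed and has no repeated nodes.

\section{Building Block: A Single Update in an Arbitrary Network}\label{lower}
We first consider one update that has the network to itself. Give each link an independent copy of $X$, and let the passage time $T_v$ be the smallest total delay of a path from the source to $v$. For memoryless links, age and passage time have the same law \cite{MM}. With a shift, an inequality remains.

\begin{lemma}\label{fpp}
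For every network, policy and node, $\Delta_v\geq E[T_v]$.
\end{lemma}
\begin{Proof}
Attach an independent Poisson process of rate $\lambda$ to each link. Let a transmission that starts at time $s$ end, unless it is terminated, at the first point after $s+c$. This reproduces the model, because the policy is causal and a link carries one update at a time.

Fix $a<t$. On the same Poisson processes, run a second system with a single update, generated at time $t-a$, which each node sends to all its children upon first reception. Its travel time to $v$ is distributed as $T_v$. The ending time of a transmission is nondecreasing in its starting time. By induction along its route, no update with time-stamp at least $t-a$ reaches a node in the first system earlier than the single update does in the second. Hence $P(\Delta_v(t)\leq a)\leq P(T_v\leq a)$, and so $E[\Delta_v(t)]\geq E[\min\{T_v,t\}]$. Let $t\to\infty$.
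\end{Proof}

To study $T_v$, let $\tP$ be the law under which delays are shifted exponentials with rate $\lambda+\theta$ and shift $c$, hence with mean $x$. If an event $\cA$ is determined by $h$ delays whose sum is $S_h$, then
\begin{align}
P(\cA)=\phi^h\,\tE[e^{\theta S_h};\cA]. \label{tilt}
\end{align}
Under $\tP$, the variable $\xi=\theta(X-x)$ is a centered exponential, and $\xi>-1$. We need the following standard random walk estimates, which we derive in Section~\ref{appendix}.

\begin{lemma}\label{rw}
Let $R_k$ be a random walk from $0$ whose steps are i.i.d.\ copies of $\xi$, or of $-\xi$, under $\tP$.
\begin{itemize}
\item[(a)] For $w\geq0$ and $m\geq0$, $\tP(R_k\geq-w-k^{1/4}\text{ for all }k\leq m)\leq C(1+w)(1+m)^{-1/2}$.
\item[(b)] For large $m$, $\tP(R_k\geq k^{1/4}-C\text{ for all }k\leq m,\ \sqrt m\leq R_m\leq C\sqrt m)\geq\kappa m^{-1/2}$.
\item[(c)] For $m\geq1$, the density of $R_m$ is at most $Cm^{-1/2}$.
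\item[(d)] For all $a,A>0$ there is $\kappa'>0$ such that, for large $m$ and every unit interval $J\subset[-A\sqrt m,A\sqrt m]$,
\[
\tP\Big(R_m\in J,\ \max_{k\leq m}\big|R_k-\tfrac kmR_m\big|\leq a\sqrt m\Big)\geq\kappa'm^{-1/2}.
\]
\end{itemize}
\end{lemma}

We describe the position of a node in an arbitrary network by the single number
\begin{align}
G(v)=\sum_{\pi}n^{-|\pi|},
\end{align}
where $\pi$ runs over the paths from the source to $v$ and $|\pi|$ is the number of links. The next lemma says that a node with small $G(v)$ is rarely reached early. We use it for the lower bound, and again in Section~\ref{mesh} to control preemptions.

\begin{lemma}\label{tail}
Let $\Lambda\geq0$ and let $v$ be any node with $G(v)\leq e^{-\Lambda}$. Then, for all real $y$,
\begin{align}
P\big(T_v\leq F(\Lambda)-y/\theta\big)\leq Ce^{-y/2}.
\end{align}
\end{lemma}
\begin{Proof}
We may assume $y\geq0$. For any path that ends at $v$, let $U_k$ be the sum of $\theta(X-x)$ over its last $k$ links. At most $d^k$ paths with $k$ links end at $v$. If $d\leq d_*$, then $I=\ln d$, and (\ref{ids}) and (\ref{tilt}) give
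\begin{align}
d^kP(\cA)=\tE[e^{U_k};\cA] \label{back}
\end{align}
for events $\cA$ determined by $U_1,\dots,U_k$.

\emph{Case $d\geq d_*$.} Put $t=F(\Lambda)-y/\theta$, so that $e^{\theta t}=(1+\Lambda)^\beta e^{\Lambda-y}$. Let $\cA_h$ be a condition on the delays of a path with $h$ links. Since $\phi=1/n$, (\ref{tilt}) shows that the expected number of paths from the source to $v$ that satisfy their condition and have delay at most $t$ is at most
\begin{align}
G(v)e^{\theta t}\sup_hJ_h\leq(1+\Lambda)^\beta e^{-y}\sup_hJ_h,\qquad J_h=\tE[e^{\theta(S_h-t)};\cA_h,\,S_h\leq t]. \label{J}
\end{align}
If $\Lambda\leq2y+2$, we impose no condition and use $J_h\leq1$. So assume $\Lambda>2y+2$, which implies $\theta t\geq(1+\Lambda)/2$. For $h\leq t/(2x)$, Chebyshev's inequality gives
\[
J_h\leq e^{-\theta t/4}+\tP(S_h>3t/4)\leq C/t .
\]
For $h>t/(2x)$, Lemma~\ref{rw}(c) gives $J_h\leq Ch^{-1/2}\leq Ct^{-1/2}$. With no condition imposed, this settles $d>d_*$.

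For $d=d_*$, let $\cA_h$ be the condition that $U_k\geq-y$ for all $k\leq h$. By (\ref{back}), the probability that some path ending at $v$ violates it is at most
\[
\sum_k\tE[e^{U_k};\ U\text{ first falls below }-y\text{ at step }k]\leq e^{-y}.
\]
For $h>t/(2x)$, we apply Lemma~\ref{rw}(a) to the first $\lfloor h/2\rfloor$ steps of $U$ and Lemma~\ref{rw}(c) to the others. This gives $J_h\leq C(1+y)/t$. Thus (\ref{J}) is at most $C(1+y)e^{-y}$, as required.

\emph{Case $d<d_*$.} Put $M=\lfloor\Lambda/\ln(n/d)\rfloor$ and
\[
f_k=\frac32\ln\frac{M+1}{M+1-k},\qquad 0\leq k\leq M .
\]
Since $\theta F(\Lambda)\leq\theta xM+f_M+C$, it suffices to prove
\begin{align}
P(\theta T_v<\theta xM+f_M-y)\leq C(1+y)e^{-y}. \label{goal}
\end{align}
For $m\leq M$ and $w\geq0$, we claim that
\begin{align}
\tP(U_k\geq f_k-y\text{ for all }k\leq m,\ U_m\leq f_m-y+w)\leq\frac{C(1+y)(1+w)^2}{(1+m)^{3/2}}. \label{exc}
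\end{align}
We may assume $m\geq3$. On this event, the first $\lfloor m/3\rfloor$ steps satisfy $U_k\geq-y$. The last $\lfloor m/3\rfloor$ steps satisfy
\[
U_m-U_{m-k}\leq w+f_m-f_{m-k}\leq w+\tfrac32\ln(1+k)\leq w+C+k^{1/4}.
\]
Given these two blocks, the sum of the remaining steps must lie in an interval of length $w$. Two applications of Lemma~\ref{rw}(a) and one of Lemma~\ref{rw}(c) give (\ref{exc}).

Say that a path ending at $v$ \emph{crosses} if $U_k<f_k-y$ for some $k\leq M$. If it first crosses at step $m+1$, then $U_m\leq f_m-y+3$, because $\xi>-1$ and $f_{m+1}-f_m<2$. By (\ref{back}) and (\ref{exc}), the probability that some path crosses is at most
\[
\sum_{m=0}^{M-1}e^{f_{m+1}-y}\frac{C(1+y)}{(1+m)^{3/2}}
=C(1+y)e^{-y}\sum_{m=0}^{M-1}\Big(\frac1{m+1}+\frac1{M-m}\Big)^{3/2}\leq C(1+y)e^{-y}.
\]

A non-crossing path with at least $M$ links cannot realize the event in (\ref{goal}). Consider the paths from the source to $v$ with $h=M-j$ links, where $j\geq1$. Their number is at most $n^hG(v)\leq d^h(d/n)^j$. Such a path realizes the event only if
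\[
U_h<\theta xj+f_M-y=f_h-y+w,\qquad w=\theta xj+\tfrac32\ln(1+j).
\]
By (\ref{back}) and (\ref{exc}), the expected number of them that do so without crossing is at most
\[
\Big(\frac dn\Big)^je^{\theta xj+f_M-y}\,\frac{C(1+y)(1+j)^2}{(1+h)^{3/2}}\leq C(1+y)e^{-y}(1+j)^{7/2}(n\phi)^{-j}.
\]
Here we used $M+1\leq(1+j)(1+h)$ and $de^{\theta x}=1/\phi$. Since $n\phi>1$, summing over $j$ proves (\ref{goal}).
\end{Proof}

The lower bound follows once we show that few end nodes can have a large $G(v)$.

\begin{theorem}\label{converse}
Suppose that the end nodes have no children, or that $d<n$. Then, for every network and policy, the end nodes $v_1,\dots,v_N$ satisfy
\begin{align}
\frac1N\sum_{i=1}^N\Delta_{v_i}\geq F(\ln N)-C .
\end{align}
\end{theorem}
\begin{Proof}
Order the end nodes by decreasing $G$. We claim that $G(v_i)\leq n/i$. Removing the last link of a path gives
\begin{align}
G(v)\leq\mathbf 1\{v\text{ is the source}\}+\frac1n\sum_{u\to v}G(u). \label{green}
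\end{align}
Summing (\ref{green}) over all nodes shows that the values of $G$ at childless nodes add up to at most $1$. This proves the claim under the first assumption.

Now let $d<n$. For $\eta>0$, put $B=\{v:G(v)\geq\eta\}$ and $H=(G-\eta)^+$. For $v\in B$, (\ref{green}) gives
\[
H(v)+\Big(1-\frac dn\Big)\eta\leq\mathbf 1\{v\text{ is the source}\}+\frac1n\sum_{u\to v}H(u).
\]
We sum over $v\in B$. Since $H$ vanishes outside $B$ and every node has at most $n$ children, we obtain $|B|(1-d/n)\eta\leq1$. Hence $|B|\leq n/\eta$, which proves the claim.

Let $a_i=(\ln(i/n))^+$. For $i\geq n$, integrating Lemma~\ref{tail} over $y$ gives $E[T_{v_i}]\geq F(a_i)-C$. This also holds for $i<n$, because $F(0)=0$. As $F$ is Lipschitz,
\[
E[T_{v_i}]\geq F(\ln N)-C-C\ln(N/i).
\]
The mean of $\ln(N/i)$ over $i$ is at most $1$, and Lemma~\ref{fpp} completes the proof.
\end{Proof}

\section{Layered Mesh Network}\label{mesh}
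We now construct networks that meet Theorem~\ref{converse}. Since $d_*<n$, replacing $d$ by $\min\{d,n\}$ does not change $\theta$, $\gamma$ or $\beta$. We therefore assume $d\leq n$. The depth $h$ is always larger than a suitable constant.

A \emph{mesh} has layers $0,\dots,h$, and every node in layer $\ell\geq1$ has $d_\ell\in\{1,d\}$ parents in layer $\ell-1$. To specify the fan-ins, choose integers $r_0$ and $r_1$ such that
\begin{align}
&r_0=2\ \text{ if }d<d_*, &&\tfrac12\sqrt h\leq r_0\leq3\sqrt h\ \text{ if }d\geq d_*, \nonumber\\
&r_1=0\ \text{ if }d\leq d_*, &&\tfrac12\sqrt h\leq r_1\leq3\sqrt h\ \text{ if }d>d_*. \label{r}
\end{align}
The first $r_0$ hops have $d_\ell=1$, and the last $r_1$ hops have $d_\ell=d$. In the middle hops, we set $d_\ell=d$ if $\sum_{r_0<i<\ell}(\ln d_i-I)\leq0$, and $d_\ell=1$ otherwise. This rule keeps these sums bounded, and for $d\leq d_*$ it always selects $d$. Thus
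\begin{align}
g_\ell:=\sum_{i\leq\ell}(\ln d_i-I)=-I\min\{\ell,r_0\}+(\ln d-I)(\ell-h+r_1)^++O(1). \label{g}
\end{align}
Write $D_{a,b}=\prod_{a<i\leq b}d_i$, $Q_\ell=n^\ell/D_{0,\ell}$ and $\Lambda_\ell=\ln Q_\ell=\ell(\ln n-I)-g_\ell$. Since $\Lambda_\ell$ is nondecreasing and $g_\ell\leq C$ for $\ell\leq h-r_1$, we have
\begin{align}
\kappa\ell-C\leq\Lambda_\ell\leq\ell\ln n. \label{growth}
\end{align}

Layer $\ell$ consists of the nodes $0,\dots,W_\ell-1$, where $W_0=1$ and $W_\ell=\lfloor nW_{\ell-1}/d_\ell\rfloor$. The parents of node $j$ in layer $\ell$ are
\begin{align}
\Big\lfloor\frac{j+qW_\ell}{n}\Big\rfloor,\qquad q=0,\dots,d_\ell-1. \label{wiring}
\end{align}
This is the generalized de Bruijn wiring \cite{Imase}, applied to layers of unequal widths. The integers $j+qW_\ell$ are distinct and smaller than $nW_{\ell-1}$, so each node has at most $n$ children. The parents of a node are distinct because $W_\ell\geq n$. Each node in layer $\ell$ is reached by $D_{0,\ell}$ paths and has $G=e^{-\Lambda_\ell}$.

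\begin{lemma}\label{mix}
In a mesh, $Q_\ell/2\leq W_\ell\leq Q_\ell$. Moreover, a path from layer $b$ to layer $m>b$ has the same two endpoints as at most $16D_{b,m}/Q_b$ other paths.
\end{lemma}
\begin{Proof}
The ratio $W_\ell/Q_\ell$ starts at $1$ and changes only in hops with $1<d_\ell<n$, where it decreases by at most $1/Q_\ell$. At the $j$th such hop, $Q_\ell\geq n^2(n/(n-1))^j$. The total decrease is thus at most $(n-1)/n^2<1/2$.

Let $\rho_\ell$ be the index of the node of a path in layer $\ell$, divided by $W_\ell$. Let $q_\ell$ be its choice of $q$ in (\ref{wiring}). The two roundings give
\[
\rho_{\ell-1}=\frac{\rho_\ell+q_\ell}{d_\ell}-\epsilon_{\ell-1},\qquad0\leq\epsilon_{\ell-1}\leq\frac2{W_{\ell-1}}\leq\frac4{Q_{\ell-1}} .
\]
By iteration,
\[
\rho_b=\frac{\rho_m}{D_{b,m}}+\sum_{\ell=b+1}^m\frac{q_\ell}{D_{b,\ell}}-\sum_{\ell=b}^{m-1}\frac{\epsilon_\ell}{D_{b,\ell}} .
\]
The second sum lies in $[0,8/Q_b]$, since $Q_\ell D_{b,\ell}=Q_bn^{\ell-b}$. For distinct paths into the same node, the first sum takes distinct integer multiples of $1/D_{b,m}$. If the paths also share $\rho_b$, these values differ by at most $8/Q_b$. The bound follows.
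\end{Proof}

Fix a node $v$ in layer $h$, and give the links independent delays. For a path from the source to $v$, let $S_\ell$ be the delay of its first $\ell$ links, and put $V_\ell=\theta(S_\ell-\ell x)+g_\ell$. By (\ref{ids}),
\begin{align}
e^{V_b-V_a}=D_{a,b}\,\phi^{b-a}e^{\theta(S_b-S_a)},\qquad V_\ell=\theta(S_\ell-\gamma\Lambda_\ell)+O(1). \label{V}
\end{align}
The error term is $(1-\theta\gamma)g_\ell$, which is zero for $d\geq d_*$ and bounded for $d<d_*$. Let $z=\beta\ln h$ and $\psi_\ell=\min\{\ell,h-\ell\}^{1/4}$. For a constant $K$, we call the path \emph{good} if
\begin{align}
z-1\leq V_h\leq z\qquad\text{and}\qquad V_\ell\leq K-\psi_\ell+z\mathbf 1\{\ell>h/2\}\quad\text{for all }\ell\leq h. \label{good}
\end{align}
A good path reaches $v$ on time and reaches the intermediate nodes unusually early. The second property will protect it from later updates.

\begin{lemma}\label{exists}
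There are constants $K$ and $p>0$ such that, in every mesh, a good path to $v$ exists with probability at least $p$.
\end{lemma}
\begin{Proof}
Let $Z$ be the number of good paths to $v$. We show that $E[Z]\geq\kappa$ and $E[Z^2]\leq CE[Z]$. The lemma then follows from $P(Z>0)\geq E[Z]^2/E[Z^2]$.

\emph{First moment.} By (\ref{tilt}) and (\ref{V}),
\[
E[Z]=\tE[e^{V_h};\text{good}]\geq e^{-1}h^\beta\,\tP(\text{good}).
\]
Put $m=\lfloor h/3\rfloor$ and consider the two independent end processes $(-V_k)_{k\leq m}$ and $(V_h-V_{h-k})_{k\leq m}$. By (\ref{g}), each has the form $R_k+\alpha\min\{k,r\}+O(1)$, with $R$ as in Lemma~\ref{rw}. Here $(\alpha,r)$ is $(I,r_0)$ for the first and $(\ln d-I,r_1)$ for the second. Call an end \emph{tight} if $r\leq2$. By (\ref{r}), exactly $2\beta-1$ ends are tight.

We require each end process to stay above $k^{1/4}-K$ and to finish in $[a\sqrt h,A\sqrt h]$, where the constant $a$ is small and $A$ and $K$ are large. For a tight end, this has probability at least $\kappa h^{-1/2}$ by Lemma~\ref{rw}(b).

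For an end that is not tight, $\alpha>0$ and $r$ is of order $\sqrt h$. By Donsker's theorem, $\max_{k\leq m}|R_k|\leq\alpha\sqrt h/4$ with probability at least some constant $p_0>0$. By the strong law of large numbers, there is $K'$ such that $|R_k|\leq K'+\alpha k/2$ for all $k$ with probability at least $1-p_0/2$. On the intersection, $|R_k|\leq K'+\frac\alpha2\min\{k,r\}$ for $k\leq m$. This implies the requirement, which therefore has probability at least $p_0/2$.

Given both requirements, $V_h\in[z-1,z]$ means that the centered sum of the middle $h-2m$ steps lies in a prescribed unit interval within $O(\sqrt h)$ of zero. By Lemma~\ref{rw}(d), with probability at least $\kappa h^{-1/2}$ this happens and the middle walk stays within $a\sqrt h/2$ of its chord. We then have $V_m\leq-a\sqrt h$ and $V_{h-m}\leq z-a\sqrt h$, so
\[
V_\ell\leq z-a\sqrt h/2+C\leq-h^{1/4}\qquad\text{for }m\leq\ell\leq h-m .
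\]
Hence the path is good. Multiplying the three probabilities gives $\tP(\text{good})\geq\kappa h^{-\beta}$, and so $E[Z]\geq\kappa$.

\emph{Second moment.} Fix a path $\pi$ and condition on its delays, assuming that it is good. It suffices to bound the conditional expected number of other good paths $\pi'$ by a constant. We write $V$ and $V'$ for the processes of $\pi$ and $\pi'$.

The \emph{pattern} of $\pi'$ is the list $(b_1,m_1],\dots,(b_k,m_k]$ of maximal runs of hops in which it uses different links from $\pi$, where
\[
h\geq m_1>b_1>m_2>\dots>b_k\geq m_{k+1}:=0 .
\]
The two paths meet at both ends of each run. By Lemma~\ref{mix}, at most $\prod_i16D_{b_i,m_i}/Q_{b_i}$ paths have a given pattern. Outside the runs, $V$ and $V'$ have the same increments, so
\[
\sum_i(V'_{m_i}-V'_{b_i})=V'_{m_1}+\sum_i(V_{m_{i+1}}-V_{b_i}).
\]
If $\pi'$ is good, then also $|V'_{m_1}-V_{m_1}|=|V'_h-V_h|\leq1$. We apply (\ref{tilt}) and (\ref{V}) to the links in the runs. The expected number of good paths with the given pattern is then at most
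\begin{align}
e^{1+V_{m_1}}\,\tP(\pi'\text{ good})\prod_{i=1}^k\frac{16\,e^{V_{m_{i+1}}-V_{b_i}}}{Q_{b_i}}, \label{pattern}
\end{align}
where $\tP$ acts only on the delays that are not shared with $\pi$.

For $a\leq b$, we have $S_b-S_a\geq c(b-a)$ and $n\phi\geq1$. Therefore
\[
\frac{e^{V_a-V_b}}{Q_b}=\frac{e^{-\theta(S_b-S_a)}}{Q_a(n\phi)^{b-a}}\leq e^{-\theta c(b-a)-\Lambda_a}.
\]
By (\ref{growth}), $w_b:=\sum_{a\leq b}16e^{V_a-V_b}/Q_b\leq Ce^{-\kappa b}$. The product in (\ref{pattern}), summed over all patterns with $(b_1,m_1)=(b,m)$, is thus at most
\begin{align}
w_b\prod_{b'<b}(1+w_{b'})\leq Ce^{-\kappa b}. \label{patsum}
\end{align}

For such a pattern with $m>h/2$, put $\zeta_m=K+z-V_m\geq\psi_m$. We claim that
\begin{align}
\tP(\pi'\text{ good})\leq C(1+b)^2(1+\zeta_m)h^{-\beta}. \label{other}
\end{align}
This is trivial for $b>h/8$. Otherwise, split the run $(b,m]$ into its first $\lfloor h/8\rfloor$ hops, its last $\lfloor h/8\rfloor$ hops, and at least $h/8$ hops in between. Goodness of $\pi'$ imposes the following conditions on these blocks.
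\begin{itemize}
\item The increments of $V'$ are bounded below, so $V'_b\geq-Cb$. Hence $V'_{b+j}-V'_b\leq K+Cb$ for $j\leq h/8$. If $d<d_*$, then $g$ is bounded, and this has probability at most $C(1+b)h^{-1/2}$ by Lemma~\ref{rw}(a).
\item We have $V'_{m-j}-V'_m\leq\zeta_m+1$ for $j\leq h/8$. If $d\leq d_*$, then $g$ is constant on these layers, and this has probability at most $C(1+\zeta_m)h^{-1/2}$ by Lemma~\ref{rw}(a).
\item Given all other delays, the sum over the middle block must lie in an interval of length $2$. This has probability at most $Ch^{-1/2}$ by Lemma~\ref{rw}(c).
\end{itemize}
Exactly $2\beta$ of these bounds apply, which proves (\ref{other}).

Combining (\ref{good})--(\ref{other}), the conditional expected number of other good paths is at most
\[
C\sum_{m\leq h/2}e^{-\psi_m}+C\sum_{h/2<m\leq h}(1+\zeta_m)e^{-\zeta_m}\leq C\sum_{m=0}^he^{-\psi_m/2}\leq C .
\]
\end{Proof}

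We now return to a stream of updates and use the following policy, which we call \emph{flooding}. The source generates update $j$ at time $j\tau$, for $j\geq1$. Whenever a node obtains an update fresher than all its earlier ones, it terminates its transmissions and starts sending the new update to all its children. It ignores all other arrivals. This is the preemptive rule of \cite{Bedewy} without buffers, and it needs no acknowledgments.

\begin{theorem}\label{flood}
There is a period $\tau$, depending only on $(n,d,\lambda,c)$, such that in every mesh of large depth $h$, flooding gives
\begin{align}
E[\Delta_v(t)]\leq F(\Lambda_h)+C
\end{align}
for every node $v$ in layer $h$ and every $t\geq0$.
\end{theorem}
\begin{Proof}
An update is started on a link at most once, so we may assign independent delays to all pairs of an update and a link in advance. Let $T^{(j)}_u$ be the passage time to $u$ with the delays of update $j$. This update cannot reach $u$ before $j\tau+T^{(j)}_u$.

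If update $j$ has a good path to $v$, select the first one in a fixed order, with nodes $v_0,\dots,v_h$ and partial delays $S_\ell$. By (\ref{growth}), $z\leq\beta\ln(1+\Lambda_\ell)+C$ whenever $\ell+1>h/2$. Hence (\ref{V}) and (\ref{good}) give
\begin{align}
S_h\leq t_*:=F(\Lambda_h)+C,\qquad S_{\ell+1}\leq F(\Lambda_\ell)-\psi_\ell/\theta+C\quad(0\leq\ell<h). \label{early}
\end{align}
For $i\geq1$, say that update $j+i$ \emph{disturbs} update $j$ if $j$ has a good path and $i\tau+T^{(j+i)}_{v_\ell}\leq S_{\ell+1}$ for some $\ell<h$. The delays of the two updates are independent, and $G(v_\ell)=e^{-\Lambda_\ell}$. By Lemma~\ref{tail} and (\ref{early}), given the delays of update $j$, this event has probability at most
\[
\sum_{\ell<h}Ce^{-(\theta i\tau+\psi_\ell)/2}\leq Ce^{-\theta i\tau/2}.
\]
The constant depends on neither $h$ nor $\tau$. We fix $\tau$ so large that this bound is at most $3^{-i}$ for all $i\geq1$.

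Call update $j$ \emph{timely} if it has a good path and is not disturbed. A timely update reaches $v_\ell$ by time $j\tau+S_\ell$, by induction on $\ell$. Indeed, no fresher update reaches $v_\ell$ by time $j\tau+S_{\ell+1}$, so $v_\ell$ forwards update $j$ on its first arrival and does not terminate it before it reaches $v_{\ell+1}$. In particular, a timely update reaches $v$ within time $t_*$.

Divide $k^2$ consecutive updates into $k$ blocks of length $k$. With probability at least $p(1-\sum_{i\geq1}3^{-i})=p/2$, the first update of a block has a good path and is not disturbed from within the block. These events are independent across blocks. The probability that the first update of some block is disturbed from outside its block is at most $k\sum_{i\geq k}3^{-i}\leq2k3^{-k}$. Applying this to the updates generated in $(t-t_*-k^2\tau,\,t-t_*]$, we obtain
\[
P\big(\Delta_v(t)>t_*+k^2\tau\big)\leq(1-p/2)^k+2k3^{-k}.
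\]
If $t<t_*+k^2\tau$, the inequality holds trivially because $\Delta_v(t)\leq t$. Summing over $k\geq0$ with weights $(2k+1)\tau$ gives $E[\Delta_v(t)]\leq t_*+C$.
\end{Proof}

\begin{corollary}\label{exact}
For fixed $n,d\geq2$ and $\lambda,c>0$, as $N\to\infty$,
\begin{align}
\Delta^*(N)=\gamma\ln N+\frac\beta\theta\ln\ln N+O(1).
\end{align}
Flooding on a mesh attains this age at every end node. If $d<n$, the mesh has $O(N)$ nodes.
\end{corollary}
\begin{Proof}
The lower bound is Theorem~\ref{converse}. Put $h_0=\ln N/(\ln n-I)$ and $r=\lceil\sqrt{h_0}\rceil$. Let $r_0$ and $r_1$ equal $r$ whenever (\ref{r}) does not prescribe them. Use the smallest number of middle hops for which $Q_h\geq2N$. Each middle hop multiplies $Q_h$ by at most $n$, so $Q_h\leq2nN$. By (\ref{g}), $h=h_0+O(\sqrt{h_0})$, and so (\ref{r}) holds for large $N$.

By Lemma~\ref{mix}, the last layer has at least $N$ nodes, and we take any $N$ of them as end nodes. Theorem~\ref{flood} applies with $\Lambda_h=\ln N+O(1)$. If $d<n$, then $Q_\ell$ grows geometrically and $\sum_\ell W_\ell=O(N)$.
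\end{Proof}

We can now compare the optimum with the tree of \cite{BSU}.

\begin{corollary}\label{tree}
Let $N=n^L$. On the $L$-hop tree, every policy has age at least $(c+1/\lambda)L$ at every end node. For every $d\geq2$,
\begin{align}
\lim_{L\to\infty}\frac{\Delta^*(n^L)}{L}=\gamma\ln n<c+\frac1\lambda .
\end{align}
The coefficient $\gamma$ is a strictly decreasing function of $\min\{d,d_*\}$.
\end{corollary}
\begin{Proof}
The first statement follows from Lemma~\ref{fpp}, and the limit from Corollary~\ref{exact}. The function $x(s)/(\ln n-I(s))$ equals $(c+1/\lambda)/\ln n$ at $s=0$ and $\gamma$ at $s=\theta$. Since $I'(s)=-sx'(s)$, its derivative is $x'(s)\ln(n\phi(s))/(\ln n-I(s))^2$. This is negative for $0\leq s<\theta_*$.
\end{Proof}

\section{Extension to End Nodes That Relay}\label{relay}
In a peer-to-peer system, the users also forward updates. Let $\Delta^*_{\mathrm{rel}}(N)$ be the minimum age when end nodes may have children.

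\begin{theorem}\label{p2p}
For fixed $n,d\geq2$ and $\lambda,c>0$, as $N\to\infty$,
\begin{align}
\Delta^*_{\mathrm{rel}}(N)=\begin{cases}\gamma\ln N+\dfrac\beta\theta\ln\ln N+O(1),& d<n,\\[2mm] \dfrac{1}{\theta_*}\ln N+O(1),& d\geq n.\end{cases}
\end{align}
The lower bound for $d\geq n$ holds with no restriction on the fan-in.
\end{theorem}
\begin{Proof}
The case $d<n$ follows from Theorem~\ref{converse} and Corollary~\ref{exact}. Let $d\geq n$, so that $\theta=\theta_*$ and $n\phi=1$. At most $n^h$ paths with $h$ links leave the source. By (\ref{tilt}), and since every delay is at least $c$,
\[
\sum_vP(T_v\leq t)\leq\tE\Big[\sum_{h\geq0}e^{\theta S_h}\mathbf 1\{S_h\leq t\}\Big]\leq\frac{e^{\theta t}}{1-e^{-\theta c}} .
\]
By Lemma~\ref{fpp}, the mean age of any $N$ nodes is therefore at least
\[
\int_0^{(\ln N)/\theta}\Big(1-\frac{e^{\theta t}}{N(1-e^{-\theta c})}\Big)dt\geq\frac{\ln N}{\theta}-\frac1{\theta(1-e^{-\theta c})} .
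\]

For the upper bound, take $d=n$ and the same $r$ as in the proof of Corollary~\ref{exact}. Build the mesh as in that proof, but with $2\lceil N/r\rceil$ in place of $2N$ as the target for $Q_h$. Then append $r-1$ hops of fan-in $n$. The last $r$ layers have equal widths of at least $N/r$, and we choose the end nodes among them.

Cutting the network after any one of these layers leaves a mesh. Indeed, its depth is $h_0+O(\sqrt{h_0})$, with $r_0=r$ and $r\leq r_1<2r$. Under flooding, later layers do not affect earlier ones. By Theorem~\ref{flood}, every end node has age at most
\[
\frac1\theta\ln\frac Nr+\frac1{2\theta}\ln\ln N+C .
\]
Since $\ln r=\frac12\ln\ln N+O(1)$, this equals $\frac1\theta\ln N+O(1)$.
\end{Proof}

\section{Numerical Results}
Table~\ref{tab} evaluates $\gamma\ln n$, the limiting age per factor of $n$ in the number of end nodes. The entries come from the formulas of Section~\ref{model}. They describe the leading term only, and are not ages at a finite depth.

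\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$(\lambda,c)$ & $n$ & $d_*$ & tree (lower bound) & $d=2$ & $d=3$ & $d\geq d_*$\\ \hline
$(1,1)$ & 10 & 1.35 & 2.00 & 1.62 & 1.62 & 1.62\\ \hline
$(1,1)$ & 100 & 1.95 & 2.00 & 1.45 & 1.45 & 1.45\\ \hline
$(1,1)$ & 500 & 2.43 & 2.00 & 1.39 & 1.38 & 1.38\\ \hline
$(1,0.1)$ & 10 & 2.62 & 1.10 & 0.475 & 0.457 & 0.457\\ \hline
$(1,0.1)$ & 100 & 7.0 & 1.10 & 0.391 & 0.317 & 0.269\\ \hline
$(1,0.1)$ & 500 & 11.2 & 1.10 & 0.374 & 0.293 & 0.219\\ \hline
\end{tabular}
\caption{Critical fan-in and limiting value of $\Delta^*(n^L)/L$.}
\label{tab}
\end{table}

For the parameters $(\lambda,c)=(1,1)$ used in \cite{BSU}, two parents give the best possible leading term when $n=100$, and three do so when $n=500$. The gain over the tree is larger for the smaller shift. It reaches a factor of five in the last row.

The formulas also simplify for large $n$. For fixed $d$, $\gamma\ln n$ tends to $c+y_d/\lambda$, where $y_d\in(0,1)$ solves $y-1-\ln y=\ln d$. Since $y_2\approx0.232$, a second parent removes about $77\%$ of the term $1/\lambda$ in this limit. Also, $\theta_*\sim(\ln n)/c$ gives $d_*\sim(\ln n)/(e\lambda c)$, so the critical fan-in is only logarithmic in the fan-out.

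\section{Appendix: Proof of Lemma~\ref{rw}}\label{appendix}
We use the following result of Pemantle and Peres \cite[Thm.~3.2]{PP}. Let a random walk $R$ have i.i.d.\ steps with mean zero and finite positive variance. Let $f$ be positive and increasing, with $\sum_kk^{-3/2}f(k)<\infty$. Then there are $k_0$ and $\kappa,C>0$ such that, for all $m\geq k_0$,
\begin{align}
P(R_k\geq f(k)\text{ for }k_0\leq k\leq m)\geq\frac{\kappa}{\sqrt m},\qquad
P(R_k\geq-f(k)\text{ for }1\leq k\leq m)\leq\frac{C}{\sqrt m}. \label{pp}
\end{align}
Take $f(k)=k^{1/4}$. Let $\mathcal E_m$ be the intersection of the first event in (\ref{pp}) with $\{R_k\geq0\text{ for }k<k_0\}$ and $\{R_m\geq\sqrt m\}$. All three events are increasing in the steps. Harris' inequality and the central limit theorem give $\tP(\mathcal E_m)\geq\kappa m^{-1/2}$ for all $m\geq m_0$, where $m_0\geq k_0$ is a constant.

For (a), put $r=m_0+\lceil w^2\rceil$. Suppose that the first $r$ steps realize $\mathcal E_r$ and the next $m$ steps realize the event in (a). Then $R_k\geq-k^{1/4}$ for all $k\leq r+m$. By independence and (\ref{pp}), the probability in (a) is at most $C\sqrt r/\sqrt{r+m}$, which proves (a).

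For (b), let $\nu$ be the first time at which the walk is negative. The undershoot $-R_\nu$ is at most $1$ for steps $\xi$, and is exponential with mean less than $1$ for steps $-\xi$. Optional stopping gives
\[
\tE[R_m;\nu>m]=-\tE[R_\nu;\nu\leq m]\leq1 .
\]
Since $\nu>m$ on $\mathcal E_m$, we get $\tP(\mathcal E_m,\,R_m>A\sqrt m)\leq1/(A\sqrt m)$. For a large constant $A$, this is at most half of $\tP(\mathcal E_m)$, and (b) follows.

Finally, write $R_k=\pm\sigma(\Gamma_k-k)$, where $\sigma=\theta/(\lambda+\theta)$ and $\Gamma_k$ is a sum of $k$ standard exponentials. Stirling's formula for the gamma density gives (c). It also shows that $\tP(R_m\in J)$ in (d) is at least a constant times $m^{-1/2}$. On this event $\Gamma_m\leq2m$ for large $m$, and
\[
\Big|R_k-\frac kmR_m\Big|=\sigma\Gamma_m\Big|\frac{\Gamma_k}{\Gamma_m}-\frac km\Big| .
\]
The ratios $\Gamma_k/\Gamma_m$, $1\leq k<m$, are uniform order statistics and are independent of $\Gamma_m$. Thus $\sqrt m\max_k|\Gamma_k/\Gamma_m-k/m|$ converges in law to the Kolmogorov distribution, which gives positive mass to $[0,a/(2\sigma)]$. This proves (d).

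\section{Conclusions}
We determined, up to an additive constant, the smallest average age that $N$ end nodes can have in a store-and-forward network with fan-out $n$, fan-in $d\geq2$ and shifted exponential link delays with a positive shift. The multicast tree of \cite{BSU} is suboptimal by a constant factor under every policy, and flooding on a layered mesh is optimal up to the additive constant. The leading term stops improving at the critical fan-in $d_*$. The coefficient of $\frac1\theta\ln\ln N$ is $3/2$ below $d_*$, $1$ at $d_*$ and $1/2$ above it, and it drops to $0$ when $d\geq n$ and the end nodes relay. Our results hold for fixed degrees as $N$ grows. We have not determined the additive constant or its dependence on $n$, which would be needed for a comparison at small depth.

\end{document}
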